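# Testing inverse problems: how well must the operator be known?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the test of $f=0$ in the model $Y=Tf+e+\sigma\xi$. Here $T$ is the linear operator available to the statistician and $\xi$ is a Gaussian white noise. The deterministic error $e$ accounts for the inaccuracy of $T$: it has norm at most $\delta$ and vanishes when $f=0$. The signal lies in an arbitrary symmetric convex class, which need not be related to the singular vectors of $T$.

Let $\rho$ bound the minimax separation radius for $\delta=0$, and suppose that signals of the class with norm above $\rho$ have images with norm above $r$. We prove that the minimax radius is at most a constant times
$$\rho\,\Big\{1+\frac{\delta}{r}+\Big(\frac{\delta^2}{\sigma r}\Big)^{1/4}\Big\}.$$
When $r/\sigma$ exceeds a constant, this bound is attained, for each $\delta$, by some operator and some class. Thus an accuracy of order $\sqrt{\sigma r}$ always preserves the rate, and no weaker accuracy does so in general. For classes of Rademacher type $p$, the optimal exponent is $(2-p)/(6-2p)$ in place of $1/4$. We also find the smallest order of error above which, for all operators and all such classes, every minimax test for the direct problem is minimax for the inverse problem.

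## 1 Introduction

In a statistical inverse problem one observes
$$Y=Tf+\sigma\xi ,$$
where $T:\mathcal X\to\mathcal Y$ is a linear operator between Hilbert spaces and $\xi$ is a Gaussian white noise. Minimax rates for testing $f=0$ were obtained in [13] and [19], after the work of Ingster [12] and Baraud [3] on the case $T=I$.

Laurent, Loubes and Marteau [18] showed that the operator does not always have to be inverted. For the usual ellipsoids, a test which is minimax when alternatives are measured by $\|Tf\|$ remains minimax when they are measured by $\|f\|$. This comparison was pursued in [22] and [1]. The motivation in [18] was to obtain optimal tests that depend little on the operator, since $T$ is rarely known exactly.

Later work on uncertain operators keeps the singular vectors known. The singular values are either observed with noise [23, 17, 25] or taken from a finite dictionary [24], and smoothness is expressed in the singular basis. In this setting, noise on the singular values does not affect the rate of signal detection [25]. An error of discretization or calibration, however, also moves the singular vectors. Moreover, many classes, such as total variation balls or $\ell_1$ balls for a general design, bear no relation to these vectors.

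We therefore ask the following question. The operator is known up to an error $\delta$, and the class is only assumed to be convex and symmetric. How small must $\delta$ be for the minimax rate of testing to be preserved?

There is a natural guess. Let $\rho$ be the minimax radius for the exact operator, and let $r$ be the smallest value of $\|Tf\|$ among signals of the class with $\|f\|>\rho$. An error larger than $r$ can erase such a signal. An error much smaller than $r$ changes its image by a negligible fraction, so one expects $\delta\lesssim r$ to be the right condition.

We prove that this guess is correct for ellipsoids, whatever the operator, but false for general convex classes. The condition which is valid for all of them is
$$\delta\lesssim\sqrt{\sigma r}.$$
In a nonparametric problem $r$ is typically of order $\sigma D^{1/4}$, with $D$ the effective dimension. The tolerance is then $\sigma D^{1/8}$.

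More precisely, for $r/\sigma$ larger than a constant, Theorems 3.1 and 4.1 determine up to constants the largest possible deterioration of the radius, for every $\delta$ and every Rademacher type of the class. The upper bound needs no formula for the minimax radius, and so applies to problems whose rate is unknown. It also leads to a version of the theorem of [18] for inexact operators, valid for all operators, classes and separation norms above a sharp error level (Theorem 3.5).

To our knowledge, no such comparison was available for general convex classes. The closest results concern other questions. Jia and Polyanskiy [14] compare testing and estimation over orthosymmetric convex sets. Li and Neykov [20, 21] study detection from contaminated samples under quadratic convexity or type 2 assumptions. Kania, Manole, Wasserman and Balakrishnan [15] enlarge the null hypothesis, whereas here the error acts on the alternative.

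The proof turns a prior which is hard to detect in the perturbed model into one which is hard to detect in the exact model. We add independent copies of the prior, observe the sum of the errors in an auxiliary Gaussian noise, and subtract two draws from the resulting posterior. Several ingredients are borrowed:

- Sums of independent copies are used as in Maurey's empirical method.
- Decomposing a measure at a small information cost through a Gaussian observation is an idea of Eldan [10] and of El Alaoui and Montanari [9].
- The information estimates rely on the formula of Guo, Shamai and Verdú [11].
- The examples rest on the small sections of the $\ell_1$ ball found by Kashin [16], in the form familiar from compressed sensing [5, 2].

Section 2 sets up the direct and inverse testing problems. Section 3 contains the upper bounds and the comparison of the two problems, and Section 4 shows that the bounds are optimal. Section 5 discusses the results. All proofs are in Section 6.

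## 2 Signal detection with an inexact operator: two frameworks

Let $T:\mathcal X\to\mathcal Y$ be a bounded linear operator between separable real Hilbert spaces. A *class* is a nonempty convex set $\mathcal F\subset\mathcal X$ with $\mathcal F=-\mathcal F$. We observe
$$Y=Tf+e+\sigma\xi,\qquad f\in\mathcal F,\quad \|e\|\le\delta, \tag{1}$$
where $e$ is unknown and deterministic, and $e=0$ if $f=0$. This covers data generated by any map $\widetilde T$, linear or not, such that $\widetilde T0=0$ and $\sup_{f\in\mathcal F}\|\widetilde Tf-Tf\|\le\delta$.

We write $\mathbb E_\nu$ for the expectation when $Y=\nu+\sigma\xi$. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\alpha$ and $\beta$.

A test $\Phi$ takes values in $[0,1]$, so it may be randomized. It has level $\alpha$ if $\mathbb E_0\Phi\le\alpha$. Given a seminorm $L$ on $\mathcal X$, put
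$$\rho_\delta(\Phi)=\inf\big\{R>0:\ \mathbb E_{Tf+e}\Phi\ge1-\beta\ \text{ whenever } f\in\mathcal F,\ L(f)\ge R,\ \|e\|\le\delta\big\}.$$
The minimax radius $\rho_\delta$ is the infimum of $\rho_\delta(\Phi)$ over tests of level $\alpha$.

The two frameworks of [18] are the *inverse problem*, $L(f)=\|f\|$, and the *direct problem*, $L(f)=\|Tf\|$. We mark them with superscripts $IP$ and $DP$. Both seminorms are *Hilbertian*, that is, of the form $\|Bf\|$ with $B$ a linear map into a Hilbert space.

The ill-posedness is measured by the modulus of continuity (see [7])
$$\omega(u)=\sup\{L(f):\ f\in\mathcal F,\ \|Tf\|\le u\}.$$
It is nondecreasing, and $\omega(su)\le s\,\omega(u)$ for $s\ge1$. We have
$$\rho_\delta\ge\max\{\rho_0,\ \omega(\delta)\},\qquad \omega(\sigma)\le C\rho_0. \tag{2}$$
Indeed, if $\|Tf\|\le\delta$, the error $e=-Tf$ reproduces the null distribution. If $\|Tf\|\le(1-\alpha-\beta)\sigma$, the laws of $Tf+\sigma\xi$ and $\sigma\xi$ are at total variation distance less than $1-\alpha-\beta$.

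Let $\|\cdot\|_{\mathcal F}$ be the gauge of $\mathcal F$. For $p\in[1,2]$ and $\tau\ge1$, we say that $\mathcal F$ has *type $p$ with constant $\tau$* if
$$\mathbb E\Big\|\sum_{i=1}^M\varepsilon_if_i\Big\|_{\mathcal F}\le\tau M^{1/p}\qquad\text{for all }M\ge1,\ f_1,\dots,f_M\in\mathcal F, \tag{3}$$
where the $\varepsilon_i$ are independent uniform signs.

Every class has type 1 with $\tau=1$, and every ellipsoid has type 2 with $\tau=1$. For $1\le q<\infty$, the $\ell_q$ bodies and the balls of $L^q$ have type $\min(q,2)$, with $\tau$ depending only on $q$.

## 3 Test strategies under convex constraints

The exact problem enters our bounds through two positive numbers $\rho$ and $r$ such that
$$\rho_0\le\rho,\qquad \omega(r)\le\rho. \tag{4}$$
The second condition says that signals of $\mathcal F$ with $L(f)>\rho$ satisfy $\|Tf\|>r$. In the direct problem one may take $r=\rho$. For Sobolev ellipsoids and mildly ill-posed operators, as in [18], $r$ is of the order of the direct minimax radius. Set
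$$\gamma=\frac{2-p}{6-2p},\qquad \Lambda(\delta)=1+\frac\delta r+\Big(\frac{\delta^2}{\sigma r}\Big)^{\gamma}.$$

**Theorem 3.1** *Consider model (1), with any operator $T$ and any class $\mathcal F$.*

*(i) For every seminorm $L$,*
$$\rho_\delta\le C\{\rho_0+\omega(\delta^2/\sigma)\}.$$
*In particular, under (4), $\rho_\delta\le C\rho$ as soon as $\delta\le\sqrt{\sigma r}$.*

*(ii) If $L$ is Hilbertian, $\mathcal F$ has type $p$ with constant $\tau$, and (4) holds, then*
$$\rho_\delta\le C\tau\,\rho\,\Lambda(\delta).$$

For an arbitrary class we have $p=1$ and $\gamma=1/4$. Part (ii) then has the three regimes of Table 1.

| Size of the error | Order of the bound |
|---|---|
| $\delta\le\sigma^{1/2}r^{1/2}$ | $\rho$ |
| $\sigma^{1/2}r^{1/2}\le\delta\le\sigma^{-1/2}r^{3/2}$ | $\rho\,\{\delta^2/(\sigma r)\}^{1/4}$ |
| $\delta\ge\sigma^{-1/2}r^{3/2}$ | $\rho\,\delta/r$ |

Table 1: *The bound for an arbitrary class, when $r\ge\sigma$.*

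The accuracy of $T$ is often given in operator norm. Let $\rho^{\rm op}_\eta$ be defined like $\rho^{IP}_\delta$, with the constraint $\|e\|\le\eta\|f\|$ in place of $\|e\|\le\delta$. This is the minimax radius over all linear operators $\widetilde T$ with $\|\widetilde T-T\|\le\eta$. The ratio $r/\rho$ plays the role of the smallest useful singular value, so $\kappa=\eta\rho/r$ is a relative error.

**Corollary 3.2** *Let $\mathcal F$ have type $p$ with constant $\tau$, and let (4) hold for the inverse problem. There are positive constants $c_\tau,C_\tau$, depending only on $\alpha,\beta,\tau$, such that $\kappa\le c_\tau$ implies*
$$\rho^{\rm op}_\eta\le C_\tau\,\rho\,\Big\{1+\big(\kappa\sqrt{r/\sigma}\big)^{2-p}\Big\}.$$

The level $\delta$ need not be known in advance.

**Corollary 3.3** *Under the assumptions of Theorem 3.1(ii), a single test $\Phi$ of level $\alpha$ satisfies, for all $\delta\ge0$,*
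$$\rho_\delta(\Phi)\le C\tau\rho\,\Lambda(\delta)\sqrt{\log\log(16\Lambda(\delta))}.$$

In two situations the intermediate regime disappears and the lower bound (2) is exact. The second one includes the sequence models with ellipsoids or $\ell_q$ bodies, $q\ge1$, which is why the intermediate regime cannot be seen in those models.

**Theorem 3.4** *In each of the following cases,*
$$\tfrac12\{\rho_0+\omega(\delta)\}\le\rho_\delta\le C\tau\{\rho_0+\omega(\delta)\}. \tag{5}$$

*(i) $T$ is arbitrary, $L$ is Hilbertian and $\mathcal F$ has type 2 with constant $\tau$.*

*(ii) $T\phi_j=b_j\psi_j$ for an orthonormal basis $(\phi_j)$ and an orthonormal system $(\psi_j)$. The class is stable under multiplication of the coefficients $\langle f,\phi_j\rangle$ by arbitrary numbers in $[-1,1]$, and $L(f)$ is $\|f\|$ or $\|Tf\|$. In this case (5) holds with $\tau=1$.*

We now return to the question of [18]: is a test that is minimax for the direct problem also minimax for the inverse problem?

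**Theorem 3.5** *For $r\ge\sigma$, let $\delta_\star=\sigma(r/\sigma)^{2-p/2}$.*

*(i) Let $T$ be arbitrary and let $\mathcal F$ have type $p$ with constant $\tau$. Assume that $\rho_0^{DP}\le r$ and $\delta\ge\delta_\star$. If a test of level $\alpha$ satisfies $\rho^{DP}_\delta(\Phi)\le A\rho^{DP}_\delta$ for some $A\ge1$, then for every seminorm $L$*
$$\rho_\delta(\Phi)\le CA\tau\,\omega(\delta)\le CA\tau\,\rho_\delta .$$

*(ii) Let $p\in[1,2]$, $r\ge C\sigma$ and $\delta\ge\sigma$. There exist an injective operator and a class of type $p$ with constant 1, for which $\rho^{DP}_0\le2r$ and $0<\rho^{IP}_\delta<\infty$, and a test $\Phi$ of level $\alpha$ such that*
$$\rho^{DP}_\delta(\Phi)\le C\rho^{DP}_\delta,\qquad \rho^{IP}_\delta(\Phi)\ge c\,(\delta_\star/\delta)^{1/(3-p)}\,\rho^{IP}_\delta .$$

Above $\delta_\star$, inverting the operator can therefore never improve the rate. By (ii), no threshold of smaller order has this property for all operators and classes.

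## 4 Optimality in finite dimensional models and on an $\ell_1$ body

The next theorem shows that each of the three terms of $\Lambda$ is necessary, and that the exponent $\gamma$ is optimal for every $p$.

**Theorem 4.1** *Let $p\in[1,2]$, $\sigma,\rho,\delta>0$ and $r\ge C\sigma$. There exist finite dimensional spaces, an injective operator $T$ and a class of type $p$ with constant 1 such that*
$$\rho^{IP}_0\le\rho,\qquad\omega^{IP}(r)\le\rho,\qquad\rho^{DP}_0\le r,$$
*whereas*
$$\rho^{IP}_\delta\ge c\,\rho\,\Lambda(\delta),\qquad\rho^{DP}_\delta\ge c\,r\,\Lambda(\delta).$$
*These lower bounds already hold for one linear operator $\widetilde T$ with $\sup_{\mathcal F}\|\widetilde Tf-Tf\|\le\delta$, even if it is revealed to the statistician.*

*Similarly, for each $\kappa\in(0,1]$ there is such a pair $(T,\mathcal F)$, satisfying the first display, for which $\eta=\kappa r/\rho$ gives*
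$$\rho^{\rm op}_\eta\ge c\rho\,\big\{1+(\kappa\sqrt{r/\sigma})^{2-p}\big\}.$$

The main example consists of two instruments. The first records all coordinates of $f$, but in so high a dimension that the signal is lost in the noise. The second records a few random combinations of the coordinates. It may receive a very small share of the energy and still be the one that makes detection possible. An error that is negligible compared with $\|Tf\|$ is then enough to switch it off.

These examples depend on $\sigma$. The same mechanism changes the polynomial rate for one fixed operator and one classical class.

**Proposition 4.2** *Let $\mathcal F=\{f\in\ell_2:\sum_{k\ge1}k^4|f_k|\le1\}$. There exist $\epsilon>0$ and a compact operator $T$, with $\|Tf\|^2\ge\sum_kk^{-2}f_k^2$, such that for all small $\sigma$ and $\delta=\sigma^{32/33}$,*
$$\rho_0^{IP}+\omega^{IP}(\delta)\le\sigma^{17/22+\epsilon},\qquad \rho^{IP}_\delta\ge c\,\sigma^{17/22}.$$

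So (5), which holds on this body for every diagonal operator, fails by a power of $\sigma$ for a non-diagonal one. We have not tried to optimize the exponents.

## 5 Concluding remarks

Under (4), the accuracy required of the operator depends on the geometry of the class.

- For classes of type 2, and for the diagonal models of Theorem 3.4, an accuracy of order $r$ suffices. The error matters only when it can erase a signal.
- For general classes, an accuracy of order $\sqrt{\sigma r}$ suffices. This cannot be relaxed uniformly over classes of type $p$, for any $p<2$.
- When the error exceeds $\delta_\star$, any minimax solution of the direct problem is also minimax for the inverse problem.

The results have three limits. First, the tests are obtained by a duality argument, and we give no efficient way to compute them. Second, the bound $\rho\Lambda(\delta)$ is optimal in the worst case over operators and classes, not for each of them. Third, we treat only the null hypothesis $f=0$. For a null hypothesis $f=f_0\neq0$ the operator error also perturbs the null distribution, and we do not know whether Theorem 3.1 extends to that case.

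## 6 Proofs

Dividing $Y$, $T$, $\delta$ and $r$ by $\sigma$, we assume $\sigma=1$ everywhere except in Section 6.7.

### 6.1 Technical tools

A *prior* is a random vector $\theta$ in $\mathcal Y$ that takes finitely many values. The priors in any one argument lie in a common finite dimensional subspace. We work in that subspace, where $\xi$ is a standard Gaussian vector independent of everything else. Put
$$\ell_\theta(y)=\log\mathbb E\exp\big(\langle\theta,y\rangle-\|\theta\|^2/2\big),\qquad \mathcal D(\theta)=\mathbb E\,\ell_\theta(\theta+\xi).$$
The function $\ell_\theta$ is convex, and $\mathcal D(\theta)$ is the Kullback–Leibler divergence of the law of $\theta+\xi$ from that of $\xi$. We write $\mathcal D(\theta\,|\,Z)$ for this quantity computed under the conditional law of $\theta$ given $Z$, and $I$ for mutual information.

**Lemma 6.1** *Priors have the following properties.*

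*(a) $\mathcal D(\sum_ia_i\theta_i)\le\sum_ia_i\mathcal D(\theta_i)$ for convex weights $a_i$, whatever the joint law of the $\theta_i$. Also $\mathcal D(\mathbb E[\theta\,|\,Z])\le\mathcal D(\theta)$ if $Z$ takes finitely many values.*

*(b) $\mathcal D(t\theta)\le t^2\mathcal D(\theta)$ for $|t|\le1$.*

*(c) If $\theta$ is symmetric and $S$ is a sum of $M$ independent copies of $\theta$, then*
$$\mathcal D(S/\sqrt M)\le\mathcal D(\theta),\qquad\mathcal D(S)\le M^2\mathcal D(\theta).$$

*(d) $\mathcal D(\theta)\ge\|\mathbb E\theta\|^2/2$. For any random variable $Z$,*
$$\mathcal D(\theta)\le\mathbb E\,\mathcal D(\theta\,|\,Z)\le\mathcal D(\theta)+I(\theta;Z).$$

*(e) If $\mathbb E\exp\langle u,\theta\rangle\le\exp(v\|u\|^2)$ for all $u$, then $\mathcal D(\theta)\le v\,\mathbb E\|\theta\|^2$.*

PROOF. We use the variational inequality for the divergence,
$$\mathbb E\,\varphi(\theta+\xi)\le\mathcal D(\theta)+\log\mathbb E\exp\varphi(\xi). \tag{6}$$

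(a) Let $\bar\theta$ be the convex combination, or the conditional expectation. Apply Jensen's inequality to $\varphi=\ell_{\bar\theta}$ and then (6), noting that $\mathbb E\exp\varphi(\xi)=1$.

(b) The function $q_\theta(s)=\mathbb E\|\mathbb E[\theta\,|\,\sqrt s\,\theta+\xi]\|^2$ is nondecreasing. The formula of [11] states that
$$I(\theta;\sqrt t\,\theta+\xi)=\frac12\int_0^t\big(\mathbb E\|\theta\|^2-q_\theta(s)\big)\,ds .$$
The left side equals $\frac t2\mathbb E\|\theta\|^2-\mathcal D(\sqrt t\,\theta)$. Hence
$$\mathcal D(\sqrt t\,\theta)=\frac12\int_0^tq_\theta(s)\,ds. \tag{7}$$
This is a convex function of $t$ that vanishes at 0. Since $\mathcal D(-\theta)=\mathcal D(\theta)$, (b) follows.

(c) The vector $S/\sqrt M+\xi$ is distributed as a normalized sum of $M$ independent copies of $\theta+\xi$. It has the same second moment as $\theta+\xi$. By the entropy power inequality [6], its differential entropy is at least as large. This gives the first inequality.

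For the second, write $S=\theta_1+\dots+\theta_M$. By exchangeability,
$$\mathbb E[S\,|\,\sqrt sS+\xi]=M\,\mathbb E[\theta_1\,|\,\sqrt sS+\xi].$$
The observation $\sqrt sS+\xi$ is obtained from $\sqrt s\,\theta_1+\xi$ by adding independent noise. So $q_S\le M^2q_\theta$, and we conclude with (7).

(d) The first claim is (6) with $\varphi(y)=\langle\mathbb E\theta,y\rangle$. The second follows from the identity $\mathbb E\,\mathcal D(\theta\,|\,Z)=\mathcal D(\theta)+I(\theta+\xi;Z)$ and data processing.

(e) Let $\theta'$ be an independent copy of $\theta$. Jensen's inequality in $\xi$ gives
$$\mathcal D(\theta)\le\mathbb E_\theta\log\mathbb E_{\theta'}\exp\langle\theta,\theta'\rangle\le v\,\mathbb E\|\theta\|^2,$$
where the subscripts indicate the variable of integration. ∎

The next two lemmas pass from tests to priors and back.

**Lemma 6.2** *There is a constant $K=K(\alpha,\beta)$ with the following property. Let $\Theta\subset\mathcal Y$, and suppose that no test of level $\alpha$ has power at least $1-\beta$ at every point of $\Theta$. Then some prior $\theta$ with values in $\Theta$ satisfies $\mathcal D(\theta/2)\le K$.*

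PROOF. The tests of level $\alpha$ form a weak-$*$ compact subset of $L^\infty(\mathbb P_0)$. Each condition $\mathbb E_\nu\Phi\ge1-\beta$ is weak-$*$ closed, because $\mathbb P_\nu\ll\mathbb P_0$. So the hypothesis already holds for a finite subset, and we may assume that $\Theta$ is finite.

Let $\theta$ minimize $\mathcal D(\theta/2)$ among priors on $\Theta$, and put $\ell=\ell_{\theta/2}$. Move the law of $\theta$ towards the point mass at $\nu$ and take the one-sided derivative. This gives
$$\mathbb E\,\ell(\nu/2+\xi)\ge\mathcal D(\theta/2)\qquad\text{for all }\nu\in\Theta .$$

Let $u_0=\log(1/\alpha)$. The test $\mathbf 1\{\ell(Y)>u_0\}$ has level $\alpha$ by Markov's inequality. By hypothesis, some $\nu\in\Theta$ therefore satisfies $\mathbb P(\ell(\nu+\xi)\le u_0)>\beta$.

For $u\ge u_0$, the set $B_u=\{\ell\le u\}$ is convex. Its Gaussian measure is at least $1-e^{-u}$, and that of $B_u-\nu$ is at least $\beta$. Let $G$ be the standard normal distribution function. Ehrhard's inequality [8] states that $G^{-1}$ of the Gaussian measure is concave under Minkowski combinations of convex sets. Thus
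$$\mathbb P\big(\ell(\nu/2+\xi)>u\big)\le1-G\Big(\tfrac12G^{-1}(1-e^{-u})+\tfrac12G^{-1}(\beta)\Big).$$
The right side is integrable on $[u_0,\infty)$, since $G^{-1}(1-e^{-u})\sim\sqrt{2u}$. Its integral plus $u_0$ bounds $\mathbb E\,\ell(\nu/2+\xi)$, and we take this number for $K$. ∎

**Lemma 6.3** *If $h$ takes finitely many values in the linear span of $\mathcal F$, then*
$$\mathbb E\,L(h)\le C\rho_0\Big(1+\sqrt{\mathcal D(Th)}+\mathbb E\|h\|_{\mathcal F}\Big).$$

PROOF. Let $R>\rho_0$. By Pinsker's inequality, every prior on $\{Tf:f\in\mathcal F,\ L(f)\ge R\}$ has divergence at least $c_0=2(1-\alpha-\beta)^2$.

For $s\ge1$, consider the event $B=\{L(h)\ge sR,\ \|h\|_{\mathcal F}<s\}$. If $\mathbb P(B)>0$, then $Th/s$ conditioned on $B$ is such a prior. By Lemma 6.1(b), and Lemma 6.1(d) with $Z=\mathbf 1_B$,
$$c_0\le s^{-2}\,\mathcal D(Th\,|\,B)\le\frac{\mathcal D(Th)+\log2}{s^2\,\mathbb P(B)} .$$
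With $a^2=(\mathcal D(Th)+\log2)/c_0$, we obtain
$$\mathbb P(L(h)\ge sR)\le\mathbb P(\|h\|_{\mathcal F}\ge s)+\min(1,a^2/s^2).$$
Integration in $s$ gives $\mathbb E\,L(h)\le R\,(1+\mathbb E\|h\|_{\mathcal F}+2a)$. Let $R$ decrease to $\rho_0$. ∎

The last tool is standard in compressed sensing.

**Lemma 6.4** *For all integers $M,N\ge1$ there is a $d\times N$ matrix $A$, with $d\le CM\log(eN)$, such that $\|x\|/2\le\|Ax\|\le2\|x\|$ whenever $x$ has at most $M$ nonzero entries. Such a matrix satisfies, for all $x\in\mathbb R^N$,*
$$\|x\|\le2\|Ax\|+5M^{-1/2}\|x\|_1. \tag{8}$$

PROOF. A normalized Gaussian matrix has the first property with positive probability [2]. To prove (8) we follow [5]. Split $x$ into blocks $x^0,x^1,\dots$ of $M$ coordinates, in decreasing order of magnitude. Then $\Sigma=\sum_{j\ge1}\|x^j\|\le M^{-1/2}\|x\|_1$, and
$$\|x\|\le2\|Ax^0\|+\Sigma\le2\|Ax\|+5\Sigma .$$
∎

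### 6.2 Proof of Theorem 3.1

We may assume that $\delta>0$. Let $0<R<\rho_\delta$. Apply Lemma 6.2 to the set of all $Tf+e$ with $f\in\mathcal F$, $L(f)\ge R$ and $\|e\|\le\delta$. Choose a pair $(f,e)$ for each value of the resulting prior, and multiply it by an independent uniform sign. By Lemma 6.1(d), the sign does not increase the divergence.

We obtain a symmetric random pair $(f,e)$, taking finitely many values, such that
$$f\in\mathcal F,\qquad L(f)\ge R,\qquad\|e\|\le\delta,\qquad\mathcal D\big((Tf+e)/2\big)\le K. \tag{9}$$
From now on we use nothing about $R$ except (9).

Fix an integer $M\ge1$ and put $m=M^{1/p}\ge\sqrt M$. For part (i) we take $p=\tau=1$. Let $(X,W)$ be the sum of $M$ independent copies of $(f,e)$, and let $S=TX+W$. Symmetry and (3) give
$$\mathbb E\|X\|_{\mathcal F}\le\tau m,\qquad\mathbb E\|W\|^2\le M\delta^2 .$$
Parts (b) and (c) of Lemma 6.1 give
$$\mathcal D\big(S/(2m)\big)\le K,\qquad\mathcal D(S/2)\le KM^2. \tag{10}$$

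Introduce the auxiliary observation
$$Z=W+s\zeta,\qquad s=\frac{m^2}{\delta\sqrt M},$$
where $\zeta$ is an independent standard Gaussian vector. Put $g=\mathbb E[X\,|\,Z]/m$. We bound $X/m-g$ and $g$ separately.

**Step 1: the part of $X$ that $Z$ does not reveal.** Given $Z$, draw $(X',W')$ from the conditional law of $(X,W)$, independently of $(X,W)$. Then $(X',W',Z)$ has the same law as $(X,W,Z)$. In particular, $\zeta'=(Z-W')/s$ is standard Gaussian.

The vector $V=W-W'$ equals $s(\zeta'-\zeta)$. The Cauchy–Schwarz inequality therefore gives
$$\mathbb E\exp\langle u,V\rangle\le\exp(2s^2\|u\|^2).$$
Moreover, $\mathbb E\|V\|^2=2\,\mathbb E\|W-\mathbb E[W\,|\,Z]\|^2\le2M\delta^2$. By Lemma 6.1(e),
$$\mathcal D(V/m)\le\frac{4s^2M\delta^2}{m^4}=4 .$$

Let $h=(X-X')/m$ and $S'=TX'+W'$. Then
$$\frac{Th}6=\frac13\Big(\frac S{2m}-\frac{S'}{2m}-\frac V{2m}\Big).$$
By (10) and Lemma 6.1(a), (b), we get $\mathcal D(Th/6)\le(2K+1)/3$. Since $\mathbb E\|h\|_{\mathcal F}\le2\tau$, Lemma 6.3 applied to $h/6$ yields $\mathbb E\,L(h)\le C\tau\rho_0$. Finally $X/m-g=\mathbb E[h\,|\,X,W,Z]$, so that
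$$\mathbb E\,L(X/m-g)\le C\tau\rho_0. \tag{11}$$

**Step 2: the part of $X$ that $Z$ reveals.** We have
$$I(S;Z)\le I(W;Z)\le\frac{\mathbb E\|W\|^2}{2s^2}\le\frac{\delta^4M^2}{2m^4}.$$
By Lemma 6.1(d) and (10),
$$\mathbb E\big\|\mathbb E[S\,|\,Z]\big\|^2\le8\,\mathbb E\,\mathcal D(S/2\,|\,Z)\le8KM^2+\frac{4\delta^4M^2}{m^4}.$$
Since $m\,Tg=\mathbb E[S\,|\,Z]-\mathbb E[W\,|\,Z]$, it follows that $\mathbb E\|Tg\|\le Cu_M$, where
$$u_M=\frac1m\Big(M+\delta\sqrt M+\frac{\delta^2M}{m^2}\Big).$$

Also $\mathbb E\|g\|_{\mathcal F}\le\tau$, by Jensen's inequality. The definition of $\omega$ and homogeneity give
$$L(g)\le\omega(u)\big(\|g\|_{\mathcal F}+\|Tg\|/u\big)\qquad\text{for every }u>0 .$$
Hence $\mathbb E\,L(g)\le C\tau\,\omega(u_M)$. Together with (11), this proves
$$\mathbb E\,L(X)\le C\tau m\,\{\rho_0+\omega(u_M)\}. \tag{12}$$

**Step 3: choice of $M$.** For (i), take $M=1$. Then $L(X)\ge R$ and $u_1\le2(1+\delta^2)$. By (12) and (2),
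$$R\le C\{\rho_0+\omega(\delta^2)\}.$$
Letting $R$ increase to $\rho_\delta$ proves (i). If $\delta\le1$, this bound and (2) give $R\le C\rho_0$, which proves (ii) in that case.

Now let $L$ be Hilbertian. For fixed vectors $f_i$, the variable $U=L(\sum_i\varepsilon_if_i)$ satisfies $\mathbb EU^2=\sum_iL(f_i)^2$ and $\mathbb EU^4\le3(\mathbb EU^2)^2$. Hölder's inequality then gives $\mathbb EU\ge(\mathbb EU^2/3)^{1/2}$. So $\mathbb E\,L(X)\ge R\sqrt{M/3}$, and (12) becomes
$$R\le C\tau M^{1/p-1/2}\{\rho_0+\omega(u_M)\}. \tag{13}$$
Under (4) we have $\omega(u)\le\rho(1+u/r)$. Therefore
$$R\le C\tau\rho\,\Big\{M^{\frac{2-p}{2p}}+\frac1r\Big(\sqrt M+\delta+\delta^2M^{-\frac{4-p}{2p}}\Big)\Big\}.$$

Assume that $\delta>1$. Put $x=\max(1,\delta^2/r)$ and
$$M=\Big\lceil\min\big(x^{\frac p{3-p}},\ \delta^{\frac{2p}{4-p}}\big)\Big\rceil .$$
The minimum is at least 1, and $2p/(4-p)\le2$. Hence
$$M^{\frac{2-p}{2p}}\le\sqrt2\,x^\gamma,\qquad\sqrt M\le\sqrt2\,\delta,\qquad\delta^2M^{-\frac{4-p}{2p}}\le\max(rx^\gamma,\delta).$$
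Thus $R\le C\tau\rho\Lambda(\delta)$, which proves (ii). ∎

### 6.3 Proof of Corollaries 3.2 and 3.3

**Corollary 3.2.** Let $0<R<\rho^{\rm op}_\eta$. Lemma 6.2 gives a prior $\theta=Tf+e$ with $f\in\mathcal F$, $\|f\|\ge R$, $\|e\|\le\eta\|f\|$ and $\mathcal D(\theta/2)\le K$.

Put $t=R/\|f\|\le1$. Let $\varepsilon'$ be a sign with conditional mean $t$ given $(f,e)$, and let $\varepsilon$ be an independent uniform sign. Then $\varepsilon\varepsilon'$ is uniform and independent of $(f,e)$, and
$$\varepsilon t\theta=\mathbb E[\varepsilon\varepsilon'\theta\,|\,f,e,\varepsilon].$$
By Lemma 6.1(a), (d), the pair $\varepsilon t(f,e)$ satisfies (9) with $\delta=\eta R$.

Section 6.2 now gives $R\le C\tau\rho\Lambda(\eta R)$. In terms of $\lambda=R/\rho$, this reads
$$\lambda\le C\tau\big\{1+\kappa\lambda+(\kappa^2r)^\gamma\lambda^{2\gamma}\big\}.$$
If $C\tau\kappa\le1/2$, the second term is absorbed by the left side. The result follows because $2\gamma\le1/2$ and $\gamma/(1-2\gamma)=(2-p)/2$. ∎

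**Corollary 3.3.** For $j\ge1$, define $\delta_j$ by $\Lambda(\delta_j)=2^{j+1}$, and put $n=n_j=\lceil C\log(j+1)\rceil$. Let $\xi_1,\dots,\xi_n$ be auxiliary independent white noises with average $\bar\xi$. The variables $Y+\sqrt n(\xi_i-\bar\xi)$ are independent observations at noise level $\sqrt n$.

At this noise level the exact radius is at most $\sqrt n\rho$, as one sees by dividing the observation by $\sqrt n$. Theorem 3.1(ii) thus provides a test of level $\alpha$ whose radius at error $\delta_j$ is at most $C\tau\sqrt n\,\rho\,\Lambda(\delta_j)$.

Apply this test to the $n$ observations, and let $\Phi_j$ reject when the average result exceeds $(1+\alpha-\beta)/2$. By Hoeffding's inequality, both error probabilities of $\Phi_j$ are at most $\min(\alpha,\beta)(j+1)^{-2}$, if the constant in $n_j$ is large enough. So $\Phi=\sup_j\Phi_j$ has level $\alpha$.

Given $\delta$, the first $j$ with $\delta_j\ge\delta$ satisfies $2^{j+1}=\Lambda(\delta_j)\le4\Lambda(\delta)$. The bound for this $\Phi_j$ gives the result. ∎

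### 6.4 Proof of Theorem 3.4

The lower bound follows from (2). For the upper bound, let $\delta>0$ and $0<R<\rho_\delta$, and take $(f,e)$ as in (9).

In case (i), apply (13) with $p=2$ and $M=\lceil\delta^2\rceil$. Then $u_M\le1+3\delta$, so $\omega(u_M)\le4\{\omega(1)+\omega(\delta)\}$. We conclude with (2).

In case (ii), keep only the first $n$ coordinates of $f$ along $(\phi_j)$ and of $e$ along $(\psi_j)$. For large $n$, all values of $f$ still satisfy $L(f)\ge R/2$. By data processing, $\theta=Tf+e$ still satisfies $\mathcal D(\theta/2)\le K$.

Write $f=f'+f''$, where $f'$ keeps the coordinates with $|b_jf_j|>2|e_j|$. Both parts lie in $\mathcal F$. Since $\|Tf''\|\le2\delta$, we have $L(f'')\le2\omega(\delta)$.

Next, $b_jf'_j=2t_j\theta_j$ with $|t_j|\le1$. Let $\varepsilon'_j$ be signs with conditional means $t_j$ given $(f,e)$, and let $\varepsilon_j$ be independent uniform signs. With coordinatewise products,
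$$T(\varepsilon f')/4=\mathbb E[\varepsilon\varepsilon'\theta/2\,|\,f,e,\varepsilon].$$
The vector $\varepsilon\varepsilon'$ is independent of $\theta$, and $\mathcal D$ is invariant under fixed changes of sign. So Lemma 6.1(a), (d) give $\mathcal D(T(\varepsilon f')/4)\le K$.

By Lemma 6.3, $\mathbb E\,L(f')=\mathbb E\,L(\varepsilon f')\le C\rho_0$. Thus $R/2\le C\rho_0+2\omega(\delta)$. ∎

### 6.5 Proof of Theorem 4.1

It suffices to treat $\rho=r$. The general case follows on replacing $\mathcal F$ by $(\rho/r)\mathcal F$ and the operators by $r/\rho$ times themselves. Write $\Lambda=\Lambda(\delta)$. We construct $T$, $\widetilde T$ and $\mathcal F$, with $\sup_{\mathcal F}\|\widetilde Tf-Tf\|\le\delta$, which have three properties.

- (P1) $\|f\|\le\|Tf\|$ for all $f$, and $\|Tf\|\le Cr\Lambda$ on $\mathcal F$.
- (P2) Some test of level $\alpha/2$ satisfies $\rho^{DP}_0(\Phi)\le r$.
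- (P3) Under $\widetilde T$, no test of level $\alpha$ has power at least $1-\beta$ on all $f\in\mathcal F$ with $\|f\|\ge cr\Lambda$.

These imply the two displays on $\rho_0$, $\omega$ and $\rho_\delta$.

We use the following classical bound. Let $\phi_1,\dots,\phi_N$ be the canonical basis of $\mathbb R^N$, with
$$N=N(R)=\big\lceil e^{R^2}(1-\alpha-\beta)^{-2}\big\rceil .$$
The uniform mixture of the laws of $R\phi_i+\xi$ has $\chi^2$ divergence $(e^{R^2}-1)/N$ from the law of $\xi$. This is less than $(1-\alpha-\beta)^2$. So no test of level $\alpha$ has power $1-\beta$ at all the points $R\phi_i$.

Put $\lambda=(\delta^2/r)^\gamma$, so that $\Lambda\le3\max(1,\delta/r,\lambda)$.

**1st case: the maximum is $\delta/r$.** Take $\mathcal X=\mathcal Y=\mathbb R$, $T=1$, $\widetilde T=0$ and $\mathcal F=[-\delta,\delta]$. Properties (P1) and (P3) are clear. The two-sided Gaussian test gives (P2) when $r\ge C$.

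**2nd case: the maximum is 1.** Take $T=\widetilde T=I$ on $\mathbb R^{N(r)}$, and let $\mathcal F$ be the Euclidean ball of radius $r$. Property (P1) is clear, (P2) holds for $\Phi=0$, and (P3) is the bound above.

**3rd case: $\lambda>\max(1,\delta/r)$.** Then $p<2$ and $x=\delta^2/r>1$. For a small constant $c_1\in(0,1)$ to be chosen, and $r\ge1/c_1$, put
$$R=c_1r\lambda\ge1,\qquad N=N(R),\qquad M=\big\lceil x^{\frac p{3-p}}\big\rceil .$$
Note that $M^{1/p-1/2}\ge\lambda$. Let $A$ be the matrix of Lemma 6.4. Since $d\le CMR^2$,
$$d^{1/4}\le C\sqrt{c_1}\;r^{1/2}x^{\frac1{6-2p}}=C\sqrt{c_1}\;\delta/\lambda, \tag{14}$$
where $C$ does not depend on $c_1$.

*The class.* Define a Hilbert norm by
$$\|f\|_H^2=\big(\|f\|^2+\|Af\|^2\big)/5 .$$
As $\|\phi_i\|_H\le1$, we have $\|f\|_H\le\|f\|_1$. Let $\vartheta=2-2/p$. Let $\|\cdot\|_\vartheta$ be the complex interpolation norm of parameter $\vartheta$ between the complexifications of $\|\cdot\|_1$ and $\|\cdot\|_H$. For $p=1$ it is simply $\|\cdot\|_1$. Set
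$$\mathcal F=\{f\in\mathbb R^N:\|f\|_\vartheta\le R\}.$$

We use two facts from [4, Theorems 4.1.2 and 5.1.2]. A linear map with norms $n_0,n_1$ at the endpoints has norm at most $n_0^{1-\vartheta}n_1^\vartheta$ between the interpolation spaces. Vector valued $L^1$ and $L^2$ spaces interpolate isometrically to the vector valued $L^p$ space, with $1/p=1-\vartheta/2$.

The map $(f_i)\mapsto\sum_i\varepsilon_if_i$ has norm 1 from $\ell_1(\ell_1^N)$ to $L^1(\ell_1^N)$, and from $\ell_2(H)$ to $L^2(H)$. So $\mathcal F$ has type $p$ with constant 1. Interpolation also gives $\|\phi_i\|_\vartheta\le1$ and $\|f\|_H\le\|f\|_\vartheta$. Hence $R\phi_i\in\mathcal F$, and both $\|f\|$ and $\|Af\|$ are at most $3R$ on $\mathcal F$.

Next, consider the norm
$$\|f\|_*=\inf\big\{M^{-1/2}\|u\|_1+\|v\|_H:\ f=u+v\big\}.$$
It is bounded by $M^{-1/2}\|f\|_1$ and by $\|f\|_H$. By interpolation,
$$\|f\|_*\le M^{1/2-1/p}\|f\|_\vartheta\le\|f\|_\vartheta/\lambda .$$
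For real $f$, the infimum may be restricted to real $u$ and $v$. Applying (8) to $u$ gives
$$\|f\|\le2\|Af\|+5M^{-1/2}\|u\|_1+\|v\|+2\|Av\| .$$
Since $\|v\|+2\|Av\|\le5\|v\|_H$, we conclude that
$$\|f\|\le2\|Af\|+5R/\lambda\qquad\text{for all }f\in\mathcal F. \tag{15}$$

*The operators.* With $b=\delta/(3R)$, define maps from $\mathbb R^N$ to $\mathbb R^N\times\mathbb R^d$ by
$$Tf=(f,\,bAf),\qquad\widetilde Tf=(f,\,0).$$
They differ by at most $\delta$ on $\mathcal F$, and (P1) holds. The points $R\phi_i$ give (P3).

For (P2), use the $\chi^2$ test of level $\alpha/2$ on the last $d$ coordinates. It has power at least $1-\beta$ when $b\|Af\|\ge Cd^{1/4}$; see [3]. Suppose that $f\in\mathcal F$ does not satisfy this condition. By (15), (14) and $\delta/\lambda\le r$,
$$\|Tf\|\le C\Big(\frac2b+1\Big)d^{1/4}+\frac{5R}\lambda\le C\sqrt{c_1}\,(6c_1+1)\,r+5c_1r .$$
This is less than $r$ if $c_1$ is small enough, which proves (P2).

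**Operator norm.** Since $\rho=r$, we have $\eta=\kappa$. Put $\kappa'=c_1\kappa$. If $p=2$ or $\kappa'^2r\le1$, the claimed lower bound is of order $r$, and the construction of the 2nd case gives it.

Otherwise, set $\lambda=(\kappa'^2r)^{1-p/2}$ and $\delta=\kappa'r\lambda$. Then $(\delta^2/r)^\gamma=\lambda>\max(1,\delta/r)$, so the 3rd case applies. Its alternatives $f=R\phi_i$ have errors of norm at most $\delta=\eta\|f\|$. Hence $\rho^{\rm op}_\eta\ge c_1r\lambda$, as required. ∎

### 6.6 Proof of Theorem 3.5

We use the identity
$$\frac r\delta\Big(\frac{\delta^2}r\Big)^\gamma=\Big(\frac{\delta_\star}\delta\Big)^{1/(3-p)}. \tag{16}$$

(i) In the direct problem, (4) holds with $\rho=r$. Since $\delta\ge\delta_\star\ge r$, (16) gives $r\Lambda(\delta)\le3\delta$. By Theorem 3.1(ii), $\rho^{DP}_\delta\le C\tau\delta$.

So, for a constant $C\ge1$ and $u=CA\tau\delta$, the test $\Phi$ has power at least $1-\beta$ whenever $f\in\mathcal F$, $\|Tf\|>u$ and $\|e\|\le\delta$. Every $f\in\mathcal F$ with $L(f)>\omega(u)$ satisfies $\|Tf\|>u$. Therefore
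$$\rho_\delta(\Phi)\le\omega(u)\le CA\tau\,\omega(\delta),$$
and (2) completes the proof.

(ii) Take $(T,\mathcal F)$ satisfying (P1)–(P3), and add one coordinate:
$$\mathcal F'=\mathcal F\times\mathbb R,\qquad T'(f,v)=(Tf,\,av),\qquad a=\frac\delta{r\Lambda}.$$
The class $\mathcal F'$ has type $p$ with constant 1. Let $y$ be the last observed coordinate. Combining the test of (P2) with a two-sided test of level $\alpha/2$ on $y$ gives $\rho^{DP}_0\le r+C\le2r$. By (P3), $\rho^{DP}_\delta\ge cr\Lambda$.

Let $z=G^{-1}(1-\alpha/2)$. Since $\delta\ge1$, the test $\mathbf 1\{|y|>z\}$ has power at least $1-\beta$ when $|av|\ge C\delta$. With (P1) and (2), this gives
$$r\Lambda=\delta/a\le\rho^{IP}_\delta\le Cr\Lambda .$$

Now consider $\Phi=\mathbf 1\{|y|>z+r\Lambda\}$, which has level $\alpha$. By (P1) and $\delta\le r\Lambda$,
$$\rho^{DP}_\delta(\Phi)\le Cr\Lambda\le C\rho^{DP}_\delta .$$
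Its power is at most $\alpha$ when $av=r\Lambda$ and $e=0$. Hence
$$\rho^{IP}_\delta(\Phi)\ge\frac{r\Lambda}a\ge c\,\frac{r\Lambda}\delta\,\rho^{IP}_\delta ,$$
and we conclude with (16). ∎

### 6.7 Proof of Proposition 4.2

For $N=1,2,4,\dots$, let $f^{(N)}=(f_k)_{N\le k<2N}$. On $\mathcal F$ we have $\|f^{(N)}\|_1\le N^{-4}$. Let $A_N$ be the matrix of Lemma 6.4 with $N$ columns and $M=\lceil N^{7/12}\rceil$. Define
$$Tf=\Big((f_k/k)_{k\ge1},\ \big(N^{-13/12}A_Nf^{(N)}\big)_N\Big).$$
This operator is compact, because $\|A_N\|\le2\sqrt N$. Put $n=\sigma^{-2/11}$, so that $\delta=\sigma n^{1/6}$ and $\sigma^{17/22}=n^{-17/4}$.

*The modulus.* On $\mathcal F$ we have $\sum_kk^8f_k^2\le1$. Hölder's inequality gives $\|f\|\le\|Tf\|^{4/5}$. So $\omega^{IP}(\delta)\le\sigma^{128/165}$, and $128/165>17/22$.

*The exact operator.* Here $\lesssim$ hides constants and powers of $\log(1/\sigma)$. The blocks with $N>1/\sigma$ contribute $O(\sigma^4)$ to $\|f\|$. For each other block, we run three tests:

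- a $\chi^2$ test on the first component of $Y$;
- a $\chi^2$ test on the second component;
- a test based on the largest absolute coordinate of the first component.

We combine these $O(\log(1/\sigma))$ tests by the Bonferroni method. If the resulting power at $f\in\mathcal F$ is less than $1-\beta$, then each block satisfies the three bounds
$$\|f^{(N)}\|\lesssim\sigma N^{5/4},\qquad\|f^{(N)}\|\lesssim\sigma N^{59/48}+N^{-103/24},\qquad\|f^{(N)}\|\lesssim(\sigma N^{-3})^{1/2}.$$
The second bound uses (8), and the third uses $\|x\|^2\le\|x\|_\infty\|x\|_1$.

At $N=n$, the first and third bounds equal $n^{-17/4}$. The second is at most $2n^{-205/48}$, and $205/48>17/4$. Fix a small $a>0$. Use the first bound for $N\le n^{1-a}$, the third for $N\ge n^{1+a}$, and the second in between. In each range the result is smaller than $n^{-17/4}$ by a fixed power of $n$. Summing over the blocks proves the first inequality of the proposition, for some $\epsilon>0$.

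*The inexact operator.* Choose the block with $n\le N<2n$. Pick $J=\lfloor\sqrt N\rfloor$ of its indices uniformly at random. Set $f_k=c_2\sigma k\varepsilon_k$ on these indices, with independent uniform signs, and $f_k=0$ elsewhere.

If $c_2$ is small, then $f\in\mathcal F$, because $\sigma N^{11/2}\le2^{11/2}$. Also
$$\|f\|\ge c_2\sigma N\sqrt J\ge\tfrac12c_2\,n^{-17/4}.$$
The vector $f$ has at most $N^{7/12}$ nonzero entries. The second component of $Tf$ thus has norm at most
$$2N^{-13/12}\|f\|\le4c_2\sigma N^{1/6}\le\delta ,$$
and we choose $e$ to cancel it.

What remains is the sparse prior of [3]. The second moment of its likelihood ratio is at most
$$\Big(1+\frac JN\big(\cosh(c_2^2)-1\big)\Big)^J\le\exp\big(\cosh(c_2^2)-1\big).$$
For small $c_2$, this is less than $1+(1-\alpha-\beta)^2$. So no test of level $\alpha$ has power $1-\beta$ on all these alternatives, and $\rho^{IP}_\delta\ge c\,\sigma^{17/22}$. ∎

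## References

[1] F. Autin, M. Clausel, J.-M. Freyermuth and C. Marteau. Maxiset point of view for signal detection in inverse problems. arXiv:1803.05875.

[2] R. Baraniuk, M. Davenport, R. DeVore and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 28:253–263, 2008.

[3] Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 8:577–606, 2002.

[4] J. Bergh and J. Löfström. *Interpolation Spaces: An Introduction*. Springer, 1976.

[5] E. Candès, J. Romberg and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 59:1207–1223, 2006.

[6] A. Dembo, T. Cover and J. Thomas. Information theoretic inequalities. *IEEE Trans. Inform. Theory*, 37:1501–1518, 1991.

[7] D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 22:238–270, 1994.

[8] A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.*, 53:281–301, 1983.

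[9] A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory*, 68:7423–7426, 2022.

[10] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, 176:737–755, 2020.

[11] D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, 51:1261–1282, 2005.

[12] Yu. I. Ingster. Asymptotically minimax hypothesis testing for nonparametric alternatives I–III. *Math. Methods Statist.*, 2:85–114, 171–189, 249–268, 1993.

[13] Yu. I. Ingster, T. Sapatinas and I. A. Suslina. Minimax signal detection in ill-posed inverse problems. *Ann. Statist.*, 40:1524–1549, 2012.

[14] Z. Jia and Y. Polyanskiy. Testing and estimation in orthosymmetric Gaussian sequence model. arXiv:2507.16734.

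[15] L. Kania, T. Manole, L. Wasserman and S. Balakrishnan. Testing imprecise hypotheses. arXiv:2510.20717.

[16] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41:334–351, 1977.

[17] M. Kroll. Rate optimal estimation of quadratic functionals in inverse problems with partially unknown operator and application to testing problems. arXiv:1805.04345.

[18] B. Laurent, J.-M. Loubes and C. Marteau. Testing inverse problems: a direct or an indirect problem? *J. Statist. Plann. Inference*, 141:1849–1861, 2011.

[19] B. Laurent, J.-M. Loubes and C. Marteau. Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. *Electron. J. Stat.*, 6:91–122, 2012.

[20] Y. Li and M. Neykov. Robust signal detection with quadratically convex orthosymmetric constraints. arXiv:2308.13036.

[21] Y. Li and M. Neykov. Efficient robust constrained signal detection via Kolmogorov width approximations. arXiv:2605.11238.

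[22] C. Marteau and P. Mathé. General regularization schemes for signal detection in inverse problems. arXiv:1304.0943.

[23] C. Marteau and T. Sapatinas. Minimax goodness-of-fit testing in ill-posed inverse problems with partially unknown operators. arXiv:1503.08562.

[24] C. Marteau and T. Sapatinas. Minimax testing in a statistical inverse problem with unknown operator. arXiv:2509.01567.

[25] S. Schluttenhofer and J. Johannes. Adaptive minimax testing in inverse Gaussian sequence space models. arXiv:2002.07623.
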